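\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}\usepackage{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}\newcommand{\DD}{\mathbb{D}}\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ball}{\mathbb{B}}\newcommand{\doop}{\mathrm{do}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cE}{\mathcal{E}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cR}{\mathcal{R}}\newcommand{\cA}{\mathcal{A}}
\newcommand{\fC}{\mathfrak{C}}\newcommand{\fG}{\mathfrak{G}}\newcommand{\fP}{\mathfrak{P}}
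\newcommand{\rank}{\operatorname{rank}}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\interpretation}[1]{\par\nopagebreak[4]\noindent #1\par}

\title{Equilibrium Causal Games under Nonlinear Sensing:\\
The Minimal Design for Smooth Cyclic Latent States Has $2d$ Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
A market or a population in equilibrium is often seen only through an unknown nonlinear sensor. We determine how
many experiments are needed to recover both the sensor and the feedback mechanisms behind it. The model is a
smooth, uniquely solvable game of $d\ge2$ players with scalar actions, independent shocks, an unrestricted
interaction graph, and a diffeomorphic sensor. An environment is a smooth pointwise edit of the equilibrium
equations, on any number of players, and it reveals the law of the sensor reading.
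The least number of environments that identifies this class, up to relabelling and coordinatewise changes of
units, is $2d$. Passive observation, $d-1$ monotone reweightings of single shocks, and one randomized perfect
intervention per player suffice. Every design with fewer environments fails on an open dense set of the models in
which it is well posed: a continuum of different games then reproduces all its laws exactly. With known shock and
intervention laws and known sensor orientation, the count is $d+k$ when only $k$ mechanisms are unknown, and
$d+1$ for exact potential games.
The lower bound rests on a general order condition. Any smooth nonlinear differential operator with more unknown
functions than equations admits, at generic jets, compactly supported deformations that preserve its value. We
also prove the conjecture of Dadgostari and Nazemi that a stable symmetric linear game with uncorrelated shocks is
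determined by the covariance of its observed equilibrium.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\paragraph{Motivation and setting.}
A learned model of a feedback system can guide policy only if it predicts interventions that have not been run.
\citet{DN2026} formalize this goal through Equilibrium Causal Games. For linear mechanisms, a linear sensor and
aligned response maps, they show that $d-1$ or $d$ mechanism interventions separate the sensor from the
interactions. For a nonlinear sensor they identify independent source blocks under rank and irreducibility
conditions. They leave open the structure inside a feedback component, the downstream mechanisms, and the split
between sensor and interactions. We study these questions with nonparametric mechanisms,
\[
 F(V)=U,\qquad X=h(V).
\]
Here $V\in\R^d$ is the equilibrium, $U$ is a vector of independent shocks, and the smooth game $F$ and the
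diffeomorphic sensor $h$ are both unknown.

\paragraph{The price of the two obstructions.}
\citet{DN2026} distinguish an ambiguity in the source frame from an ambiguity in the latent frame, and argue that
a design must remove each separately. We turn this principle into an exact count. The two frames are two
coordinate systems on the observation space, $u=F\circ h^{-1}$ and $v=h^{-1}$. Together they consist of $2d$
unknown functions, and each environment supplies one density.

Counting functions suggests the bound $2d$ but does not prove it. One nonlinear equation can determine several
unknowns, and a solution of a linearized differential equation need not be tangent to any curve of exact
solutions. The usual implicit function theorems require a surjective linearization, which fails here. Every
density has fixed mass, and a design can impose further identities among its densities. A bound for all designs
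needs an argument that works without knowing those identities. Supplying it is the main work of this paper.

\paragraph{Contributions and scope.}
All results concern population laws. Items 1, 2 and 4 use the smooth regular games of \Cref{def:model} and the
pointwise edits of \Cref{def:env}.
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt,topsep=2pt]
\item A design of $2d$ environments, each with at most one target, identifies the sensor, the cyclic graph and
every mechanism up to relabelling and coordinatewise changes of units. The shock and intervention densities may be
unknown (\Cref{thm:upper}).
\item Every design with fewer than $2d$ environments fails on an open dense set of the models in which it is well
posed. This holds even when the edits have many targets and all shock and intervention laws are known. The
alternatives change the game itself (\Cref{thm:lower}). In particular, passive data plus one perfect intervention
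per player fail generically for every $d\ge2$.
\item Every smooth underdetermined differential operator has compactly supported, value-preserving deformations
near an open dense set of jets. No genericity or invertibility is asked of the operator (\Cref{thm:order}).
\item With known laws and sensor orientation, the minimal count is $d$ plus one for each unknown mechanism. For
exact potential games it is $d+1$ (\Cref{thm:main}).
\item For observed linear games with symmetric interactions and uncorrelated shocks, stability makes the game
identifiable from its covariance in every dimension (\Cref{prop:sym}). \citet{DN2026} proved this for two players
and conjectured it in general.
\end{enumerate}

\paragraph{Roadmap.}
\Cref{sec:related} discusses earlier work, and \Cref{sec:model} defines the model. \Cref{sec:latent} states the
results. \Cref{sec:algo} gives the population reconstruction, and \Cref{sec:limits} lists limitations. Proofs are
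in \Cref{app:proofs}.

\section{Related work}
\label{sec:related}
\textbf{Cyclic models and simultaneous equations.} \citet{Bongers2021} develop the solvability theory of cyclic
structural models. With observed variables, logarithmically many multi-target experiments identify acyclic graphs
\citep{Eberhardt2005} and linear cyclic models \citep{Hyttinen2012}. The comparison of unknowns with equations goes
back to the order condition for linear simultaneous equations \citep{Koopmans1949}. Nonparametric simultaneous
equations are studied with observed outcomes and instruments by \citet{BenkardBerry2006}, \citet{Matzkin2008} and
\citet{BerryHaile2018}. The closest work with a cyclic state and an unknown sensor is \citet{DN2026}. Its nonlinear
collisions (Theorem 17 there) require isotropic Gaussian sources and isotropy-preserving interventions.
\Cref{thm:lower} requires no symmetry.

\textbf{Interventional CRL (acyclic).} In causal representation learning (CRL), two perfect interventions per node
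identify nonparametric acyclic models under discrepancy conditions \citep{vonKugelgen2023,Varici2024}. Under further
conditions, passive data and one perfect intervention per node suffice for two variables \citep{vonKugelgen2023},
for a known graph \citep{Wendong2023}, and for linear Gaussian latents \citep{Buchholz2023}. The last two papers also
give lower bounds for single-target designs. Logarithmic counts are available for linear mixing \citep{Lee2026} and
for paired observations of the same unit \citep{Cao2026}. These results assume acyclicity. The first step of our
upper bound is the theorem of \citet{Wendong2023} that $d-1$ interventions identify independent components. The
second is the conditional distribution transform of \citet{Rosenblatt1952}, applied in the source frame.

\textbf{Underdetermined differential systems.} \citet[\S2.3]{Gromov1986} proves an implicit function theorem for
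operators whose linearization has a differential right inverse, and shows that generic underdetermined linear
operators have such an inverse. Checking this for a specific operator is a separate problem
\citep[see][]{DeLeo2017}, and the density operator of a design never has one. \citet{Delay2012} constructs
compactly supported solutions for a class of linear underdetermined elliptic systems. We borrow two ideas.
Parametrizing linear systems by syzygies comes from algebraic analysis \citep{Chyzak2005}. Inverting a
linearization up to a quadratic error is due to \citet{Zehnder1975} and \citet{Hamilton1982}. Our contribution is
the identity in \Cref{lem:algebra} that joins them for an arbitrary operator.

\textbf{Potential games and transport.} Potential games are those of \citet{Monderer1996}. Our upper bound for them
uses uniqueness of convex-gradient transport \citep{Brenier1991,McCann1995}. \citet{Chernozhukov2021} use the same
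tool to identify equilibrium models with observed outcomes.

\section{The latent equilibrium generative model}
\label{sec:model}
Throughout, $d\ge2$ and smooth means $C^\infty$. For $F:\R^d\to\R^d$ and $T\subseteq[d]$, let $F^T(a)$ have $i$th
component $a_i$ if $i\in T$ and $F_i(a)$ otherwise.

\begin{definition}[Regular latent game]\label{def:model}
A \emph{model} is a pair $(h,F)$ of smooth maps $\R^d\to\R^d$ such that $h$ and every $F^T$, $T\subseteq[d]$, are
orientation-preserving diffeomorphisms. The shocks $U_i$ are independent, with smooth positive densities $q_i$.
The latent state solves $F(V)=U$, and the observation is $X=h(V)$. The graph has an edge $j\to i$, $j\ne i$, when
$\partial_jF_i\not\equiv0$. The \emph{latent frame} is $v=h^{-1}$ and the \emph{source frame} is $u=F\circ v$.
\end{definition}

Give player $i$ the payoff $U_ia_i-\int_0^{a_i}F_i(s,a_{-i})\,ds$. The case $T=[d]\setminus\{i\}$ gives
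$\partial_iF_i>0$, so $V$ is the unique pure Nash equilibrium. The best responses form a cyclic structural model
and need not be additive in the shocks. Regularity says that the game remains uniquely solvable when any set of
actions is held fixed. It holds for strongly monotone games, $DF+DF^\top\succeq cI$ with $c>0$. It also holds for
$F(a)=(I-B)a$ when all principal minors of $I-B$ are positive. A sensor that embeds $\R^d$ in a larger space
reduces to this setting after choosing a chart of its image.

\begin{definition}[Environments and designs]\label{def:env}
An \emph{environment} $e$ consists of a smooth map $G_e:\R^{2d}\to\R^d$ and a smooth positive density $\gamma_e$ on
$\R^d$. In this environment the state solves
\[
 G_e\bigl(V,F(V)\bigr)=W,\qquad W\sim\gamma_e .
\]
It is \emph{well posed} in a model if $a\mapsto G_e(a,F(a))$ is a diffeomorphism of $\R^d$. The analyst observes
only the law of $X=h(V)$, whose density is
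\begin{equation}\label{eq:density}
 p_e(x)=\gamma_e\bigl(G_e(v(x),u(x))\bigr)\,\bigl|\det D_x\bigl[G_e(v(x),u(x))\bigr]\bigr| .
\end{equation}
A \emph{design} $\cE$ is a list of $N\ge1$ environments. Passive observation, if used, counts as one of them.
\end{definition}

Three cases have names. The \emph{passive} environment is $F(V)=U$. A \emph{tilt} of player $j$ replaces $q_j$ by
a smooth positive density $\lambda_jq_j$ with $\lambda_j$ strictly monotone. For strictly log-concave $q_j$, a
nonzero per-unit tax is a tilt. A \emph{clamp} of $T$ is the randomized perfect intervention
$\doop(V_i\leftarrow W_i,\ i\in T)$, with fresh independent $W_i$ having smooth positive densities. The definition
also covers correlated changes of the shocks, nonlinear taxes, and imposed feedback policies, on any set of players
at once.

\begin{definition}[Information classes and the recovery equivalence]\label{def:class}
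Two models are \emph{equivalent}, written $\simeq$, if their frames satisfy $\hat v_{\pi(i)}=\beta_i(v_i)$ and
$\hat u_{\pi(i)}=\alpha_i(u_i)$ for a permutation $\pi$ and diffeomorphisms $\alpha_i,\beta_i$ of $\R$. Unless
stated otherwise, the shock densities and the design are known. We consider two kinds of class.
\begin{itemize}[leftmargin=1.3em,itemsep=1pt,topsep=1pt]
\item In $\fG_S$, for $S\subseteq[d]$, the $F_i$ with $i\notin S$ are those of a fixed known regular game. The sensor
and $F_S$ are unknown. Put $k=|S|$ and $\Gamma=F_S$. The unrestricted class is $\fG=\fG_{[d]}$.
\item In $\fP$, the class of exact potential games, $F=\nabla\Phi$ and the pair $(h,\Phi)$ is unknown. Put $k=1$
and $\Gamma=\Phi$.
\end{itemize}
A design \emph{identifies} a class $\fC$ if it is well posed throughout $\fC$ and any two models of $\fC$ with the
same laws are equivalent. Write $N^\star(\fC)$ for the least size of such a design.
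\end{definition}

Equivalent models have the same graph up to $\pi$. In either class a model is encoded by $d+k$ free functions on
the observation space,
\begin{equation}\label{eq:f}
 f=(v,g):\R^d\to\R^{d+k},\qquad g=\Gamma\circ v .
\end{equation}
In $\fG_S$ we have $u_S=g$ and $u_i=F_i(v)$ for $i\notin S$. In $\fP$ we have $u=(Dv)^{-\top}\nabla g$. Openness and
density refer to the Whitney $C^\infty$ topology on $f$.

\section{Identifiability of the latent state}
\label{sec:latent}
We state the exact count first and then its two sides.

\begin{theorem}[Minimal number of environments]\label{thm:main}
For the classes of \Cref{def:class} and the environments of \Cref{def:env},
\[
 N^\star(\fG)=2d,\qquad N^\star(\fG_S)=d+|S|,\qquad N^\star(\fP)=d+1 .
\]
\end{theorem}
\interpretation{The unknown sensor costs $d$ environments even when the game is known. Each unknown mechanism costs
one more. Multi-target edits cannot lower either cost.}

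\subsection{A design that separates the sensor from the game}
Let $\cE_S$ consist of the passive environment, one tilt of each player $1,\dots,d-1$, and one single-player clamp
of each $i\in S$. It has $d+|S|$ environments and is well posed in every model.

\begin{theorem}[Identification from tilts and clamps]\label{thm:upper}\leavevmode
\begin{enumerate}[leftmargin=1.8em,itemsep=1pt,topsep=1pt]
\item[\textbf{(a)}] \textbf{Known laws.} The laws of $\cE_S$ determine $(h,F)$ exactly within $\fG_S$.
\item[\textbf{(b)}] \textbf{Unknown laws.} The laws of $\cE_{[d]}$ determine the model up to $\simeq$ within $\fG$,
even if alternatives may use different shock, tilt and clamp densities and either sensor orientation.
\item[\textbf{(c)}] \textbf{Unknown targets.} Suppose that in the true model the clamp of each $i$ changes the law
of $F_i(V)$. Then \textup{(b)} holds when only the type of each environment is known, among alternatives that tilt
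$d-1$ distinct players and clamp each player once.
\end{enumerate}
\end{theorem}
\interpretation{Parts (a) and (b) hold for every regular game, with no faithfulness or genericity condition. They
recover the mechanisms inside feedback components and downstream of them.}

\subsection{Every smaller design has exact collisions}
Let $\fC(\cE)$ be the set of models of $\fC$ in which every environment of $\cE$ is well posed.

\begin{theorem}[Generic non-identification below the count]\label{thm:lower}
Let $\fC$ be $\fG_S$ or $\fP$, and let $\cE$ be any design with $N<d+k$ environments. Every model $(h,F)$ in an
open dense subset of $\fC(\cE)$ has the following property. There is a nonempty open set $\mathcal X_0\subseteq\R^d$
such that, for each closed ball $\Ball\subset\mathcal X_0$, some smooth family $(h_t,F_t)\in\fC(\cE)$,
$0\le t<t_0$, starts at $(h,F)$ and satisfies:
\begin{enumerate}[leftmargin=1.8em,itemsep=1pt,topsep=1pt]
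\item[\textbf{(a)}] In every environment of $\cE$, the law of $X$ does not depend on $t$.
\item[\textbf{(b)}] The frames $(v_t,u_t)$ equal $(v,u)$ outside $\Ball$, and the models are pairwise inequivalent.
\item[\textbf{(c)}] If $k\ge1$, the games $F_t$ are pairwise distinct. Any two disagree on the law of some $V_i$
under some intervention $\doop(V_{-i}=a_{-i})$.
\end{enumerate}
The initial velocities of such families span an infinite-dimensional space.
\end{theorem}
\interpretation{The ambiguity affects observable predictions. By \Cref{thm:upper}(a), any two members of a family
predict different laws of $X$ in some environment of $\cE_{[d]}$. The conclusion also holds within every open
subclass, such as the strongly monotone games, so it is not caused by instability.}

\begin{corollary}[Robustness of the lower bound]\label{cor:robust}
Let $\fC$ be $\fG_S$ or $\fP$.
\begin{enumerate}[leftmargin=1.8em,itemsep=1pt,topsep=1pt]
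\item[\textup{(i)}] \Cref{thm:lower} remains true if the design is supplemented, without charge, by finitely many
deterministic interventions $\doop(V_T=c)$ with $T\ne\emptyset$, or if the readings pass through a fixed noise
kernel.
\item[\textup{(ii)}] Fix a countable catalogue of environments that are well posed throughout $\fC$. For a residual
set of models, no choice of fewer than $d+k$ environments from the catalogue determines the model up to $\simeq$.
This includes choices made adaptively from the laws already observed.
\end{enumerate}
\end{corollary}

\subsection{An order condition for nonparametric identification}
The lower bound comes from a statement about differential operators. The $r$-jet $j^rf(x)$ of
$f:\R^n\to\R^m$ lists $x$ and the derivatives of $f$ at $x$ of order at most $r$. For an open set $\cO$ of
$r$-jets, let $\cO^\infty$ be the set of infinite jets above $\cO$, with the product topology. A smooth map
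$\cP:\cO\to\R^N$ defines the operator $\cP[f](x)=\cP(j^rf(x))$.

\begin{theorem}[Order condition]\label{thm:order}
Let $\cP:\cO\to\R^N$ be smooth, with $N<m$. There is an open dense set $\cR\subseteq\cO^\infty$ with the following
property. Suppose that $f$ is smooth, $j^rf$ takes values in $\cO$, and $j^\infty f(x_0)\in\cR$. Then every
sufficiently small closed ball $\Ball$ about $x_0$ supports an infinite-dimensional space of functions $\xi$, each
of which is the initial velocity of a smooth family $f_t$, $0\le t<t_0$, with
\[
 f_0=f,\qquad f_t=f\ \text{ outside }\Ball,\qquad \cP[f_t]=\cP[f].
\]
\end{theorem}

\begin{remark}[The idea of the proof]
Some restriction on $f$ is needed, as $\cP[f]=f_1^2+f_2^2$ at $f=0$ shows. The proof never inverts $\cP$. It finds
a differential operator $Q_f$ whose range is annihilated by the linearization of $\cP$, and solves
$\partial_tf=Q_f(\psi)$ with both $f$ and $\psi$ unknown. For a prescribed $\psi$ this evolution may be ill posed.
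However, its linearization can be solved modulo the range of $Q_f$ by one integration in $t$, up to a quadratic
error. The part in the range of $Q_f$ is absorbed into $\psi$.
\end{remark}

\subsection{The role of the game layer}
A potential replaces $d$ unknown mechanisms by one function. \Cref{thm:lower} then allows a saving of at most $d-1$
environments, and convexity delivers all of it.

\begin{theorem}[Potential games]\label{thm:potential}
With known shock and intervention laws, the design $\cE_\emptyset$ together with one clamp of all players determines
$(h,F)$ exactly within $\fP$.
\end{theorem}

Convexity also settles the uniqueness question left open in Theorem 14 of \citet{DN2026}. There the state is
observed, the game is linear, and the shock variances are unknown.

\begin{proposition}[Passive identification of stable symmetric games]\label{prop:sym}
Consider pairs $(B,\Omega)$ with $B$ symmetric and zero-diagonal, $I-B\succ0$, and $\Omega$ positive diagonal. In
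every dimension, $\Sigma=(I-B)^{-1}\Omega(I-B)^{-1}$ determines $(B,\Omega)$ among such pairs. The condition
$I-B\succ0$ holds whenever the spectral radius of $B$ is less than one.
\end{proposition}

\section{Algorithms}
\label{sec:algo}
With known laws, the proof of \Cref{thm:upper} gives a population reconstruction in $\fG$.
(1) For $j<d$, set $u_j=\lambda_j^{-1}(p_j/p_0)$, where $p_0$ is the passive density and $p_j$ the tilted one.
(2) The level sets of $u_{-d}$ are oriented curves. Compute the passive conditional distribution function along
each curve and apply the quantile function of $q_d$. This gives $u_d$.
(3) For each $i$, do the same along the level curves of $u_{-i}$ under the clamp of $i$, using the quantile function
of the clamp. This gives $v_i$.
(4) Return $h=v^{-1}$ and $F=u\circ v^{-1}$.
In $\fP$, step (3) is replaced by one convex-gradient transport problem.

\section{Limitations}
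\label{sec:limits}
\begin{enumerate}[leftmargin=1.6em,itemsep=3pt,topsep=2pt]
\item \textbf{Generic failure.} The exceptional set in \Cref{thm:lower} depends on the design. Nothing is claimed
about a model in that set.
\item \textbf{Model class.} The unknown mechanisms may depend smoothly on all actions. A known sparse graph, a
parametric form or analyticity can exclude the collisions, and the lower bound does not cover those classes.
\item \textbf{Data and edits.} The count does not apply to paired observations, recorded clamp values or time
series. It also excludes edits that evaluate an unknown mechanism at a point other than the current state.
\item \textbf{Calibration.} The upper bounds for $\fG_S$ with $S\ne[d]$ and for $\fP$ use known laws and a known
sensor orientation. The design for $\fP$ includes one clamp of all players. The count $2d$ needs none of these.
\end{enumerate}

\paragraph{Open questions.} We do not characterize all identifying designs of size $2d$, and we do not determine
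the minimal count for each known cyclic graph. Finite-sample rates for \Cref{sec:algo} are also not addressed.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{The order condition}
Fix a smooth $\cP:\cO\to\R^N$. The inequality $N<m$ is not used until the end of this subsection. Jet coordinates
are written $x_i$ and $f^j_\alpha$. The total derivatives
\[
 D_i=\partial_{x_i}+\sum_{j,\alpha}f^j_{\alpha+e_i}\,\partial/\partial f^j_\alpha
\]
commute. For operators, juxtaposition denotes composition and parentheses denote application.

\paragraph{Generic jets.} Let $R$ be the smallest ring of functions on $\cO^\infty$ that contains $\mathbb Q$, the jet
coordinates and the components of $\cP$, and is closed under partial derivatives. It is countable, and each element
depends on finitely many coordinates. Call $z\in\cO^\infty$ \emph{generic} if it lies on the boundary of the zero
set of no element of $R$. These boundaries are closed and nowhere dense, and $\cO^\infty$ is an open subset of
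$\R^{\mathbb N}$. By Baire's theorem, generic jets are dense.

Fix a generic $z$. Each element of $R$ is either nonzero at $z$ or identically zero near $z$. Hence the germs at $z$
of the quotients $b/c$, with $b,c\in R$ and $c(z)\ne0$, form a field $K$ of smooth germs. It is closed under partial
and total derivatives, and its nonzero elements do not vanish at $z$.

Let $\DD=K[D_1,\dots,D_n]$ be the ring of linear differential operators over $K$. Each element has a unique
expression $\sum_\alpha b_\alpha D^\alpha$. It also has a unique expression $\sum_\alpha D^\alpha c_\alpha$, and we
call the $c_\alpha$ its \emph{right coefficients}. As an iterated Ore extension of a field, $\DD$ is a left and right
Noetherian domain. It therefore has a skew field of fractions $\FF$, in which finitely many elements have a common
right denominator \citep[\S\S1.2, 2.1]{MR2001}. Ranks and kernels of matrices are taken over $\FF$, with matrices
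acting on the left of columns.

Adjoin further dependent variables $\psi=(\psi^1,\dots,\psi^\nu)$. Let $\hat K$ be the polynomial ring over $K$ in
their jet coordinates $\psi^l_\beta$, with $D_i(\psi^l_\beta)=\psi^l_{\beta+e_i}$, and let
$\hat\DD=\hat K[D_1,\dots,D_n]$. For $b\in\hat K$ and $\zeta\in\hat K^m$, put
\[
 (\ell_b)_j=\sum_\alpha\frac{\partial b}{\partial f^j_\alpha}D^\alpha,\qquad
 \partial_\zeta b=\ell_b(\zeta).
\]
Thus the row $\ell_b$ is the linearization of $b$ in $f$, and for a vector $b$ we stack the rows. We have
$\ell_{D_i(b)}=D_i\ell_b$. The derivation $\partial_\zeta$ therefore commutes with every $D_i$. It extends to a
derivation of $\hat\DD$ by acting on coefficients, whether left or right. Let $L=\ell_\cP\in\DD^{N\times m}$.

\begin{lemma}[A transverse frame]\label{lem:algebra}
At a generic jet there are matrices $Q\in\DD^{m\times\nu}$ and $M,\Theta,Y$ over $\DD$, and a matrix $Z$ over
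$\hat\DD$, such that the columns of $Q$ span $\ker L$ and, with $\zeta=Q(\psi)$,
\begin{equation}\label{eq:identities}
 LQ=0,\qquad M\Theta+QY=I_m,\qquad \partial_\zeta M-\ell_\zeta M=QZ .
\end{equation}
\end{lemma}
\begin{proof}
If $L=0$, take $Q=Y=I_m$ and $M=\Theta=Z=0$. Assume $L\ne0$.

\emph{Step 1 (the kernel).} The right $\DD$-module $\{\xi\in\DD^m:L\xi=0\}$ is finitely generated. Let the columns
of $Q$ generate it. Then $LQ=0$, and every matrix $\Xi$ over $\DD$ with $L\Xi=0$ equals $Q$ times a matrix over
$\DD$. Clearing right denominators shows that the columns of $Q$ span $\ker L$ over $\FF$.

\emph{Step 2 (a normalized basis of the image).} Let $E$ be the set of columns in $L\DD^m$ of order at most $r$. It
is a finite-dimensional right $K$-vector space, with the right coefficients as coordinates. Choose a basis
$A_1,\dots,A_s$ in reduced echelon form. There are then $s$ \emph{pivot} coordinates on which
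$A=(A_1,\dots,A_s)$ is the identity matrix, and an element of $E$ with zero pivot coordinates is zero.
Write $A=LM$ with $M\in\DD^{m\times s}$. The columns of $L$ lie in $E$, so $L=A\Theta$ with $\Theta\in K^{s\times m}$.
Hence $L(I-M\Theta)=0$, and Step 1 gives $I-M\Theta=QY$.

\emph{Step 3 (the basis is constant along the kernel).} Linearize the identity $L(\zeta)=0$ in $f$. The second
partial derivatives of $\cP$ are symmetric, so the result is $\partial_\zeta L+L\ell_\zeta=0$. Therefore
\begin{equation}\label{eq:dA}
 \partial_\zeta A=(\partial_\zeta L)M+L\,\partial_\zeta M=L\,(\partial_\zeta M-\ell_\zeta M).
\end{equation}
The coefficients of $\partial_\zeta A$ and of $\partial_\zeta M-\ell_\zeta M$ are linear in the variables
$\mu=\psi^l_\beta$. Moving all coefficients to the right gives unique finite expansions
\[
 \partial_\zeta A=\sum_\mu A^{(\mu)}\mu,\qquad \partial_\zeta M-\ell_\zeta M=\sum_\mu\Xi^{(\mu)}\mu ,
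\]
with $A^{(\mu)}$ and $\Xi^{(\mu)}$ over $\DD$. By \eqref{eq:dA} and uniqueness, $A^{(\mu)}=L\Xi^{(\mu)}$.
Since $\partial_\zeta$ acts on right coefficients, $A^{(\mu)}$ has order at most $r$, so its columns lie in $E$.
Their pivot coordinates are zero, because those of $A$ are the constants $0$ and $1$. Hence
$L\Xi^{(\mu)}=A^{(\mu)}=0$. Step 1 gives $\Xi^{(\mu)}=QZ^{(\mu)}$, and we take $Z=\sum_\mu Z^{(\mu)}\mu$.
\end{proof}

The identities \eqref{eq:identities} involve finitely many germs. They therefore hold on a neighbourhood
$\cU_z\subseteq\cO^\infty$ of $z$ that is defined by an open condition on a finite jet. Along a function $f$ whose
jets lie in $\cU_z$, they become identities between ordinary linear differential operators $L_f,Q_f,\dots$ with
smooth coefficients.

We use the following form of the Nash--Moser theorem \citep[Part III, Theorem 3.3.1]{Hamilton1982}.

\begin{quote}
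\emph{Implicit function theorem with quadratic error.} Let $\cA(w;\theta)$ be a smooth tame map from an open
neighbourhood of $(0;0)$ in a product of tame Fr\'echet spaces to a tame Fr\'echet space, with $\cA(0;0)=0$. Suppose
there are smooth tame maps $\mathcal V(w;\theta)\epsilon$, linear in $\epsilon$, and
$\mathcal K(w;\theta)\{\cdot,\cdot\}$, bilinear, such that on this neighbourhood
\[
 D_w\cA(w;\theta)\,\mathcal V(w;\theta)\epsilon=\epsilon+\mathcal K(w;\theta)\{\cA(w;\theta),\epsilon\}.
\]
Then $\cA(w;\theta)=0$ has a solution $w$ for every $\theta$ near $0$.
\end{quote}

\begin{lemma}[Integration]\label{lem:integrate}
Let $z$ be generic, let $f$ be smooth with $j^rf$ in $\cO$, and let $\Ball$ be a closed ball with
$j^\infty f(\Ball)\subset\cU_z$. For every smooth $\psi$ supported in $\Ball$ there is a smooth family $f_t$,
$0\le t<t_0$, with $f_0=f$, $f_t=f$ outside $\Ball$, $\cP[f_t]=\cP[f]$, and $\partial_tf_t|_{t=0}=Q_f(\psi)$.
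\end{lemma}
\begin{proof}
\emph{Step 1 (spaces).} For a compact manifold with boundary, the space $C_0^\infty$ of smooth functions vanishing
to infinite order on the boundary is tame, and tame direct summands of tame spaces are tame
\citep[Part II, \S1.3]{Hamilton1982}. Let $\mathsf E_0$ be the smooth functions on $\Ball\times[0,1]$ that vanish to
infinite order on $\partial\Ball\times[0,1]$, graded by the $C^j$ norms. The extension operator of
\citet{Seeley1964}, applied in $t$, makes $\mathsf E_0$ a tame direct summand of
$C_0^\infty(\Ball\times\R/3\mathbb Z)$. For $j=1,2$, let $\mathsf E_j\subset\mathsf E_0$ consist of the functions
whose $t$-derivatives of order less than $j$ vanish at $t=0$. Subtracting the Taylor polynomial in $t$ is a tame
projection onto $\mathsf E_j$. All these spaces are therefore tame.

\emph{Step 2 (the equation).} For $w=(\eta,\chi)\in\mathsf E_2^m\times\mathsf E_1^\nu$ and
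$\psi\in C_0^\infty(\Ball)^\nu$, put
\[
 \tilde f=f+t\,Q_f(\psi)+\eta,\qquad \tilde\psi=\psi+\chi,\qquad
 \cA(w;\psi)=\partial_t\tilde f-Q_{\tilde f}(\tilde\psi).
\]
The domain is the open neighbourhood of $(0;0)$ on which the $x$-jets of $\tilde f$ stay in $\cU_z$. At $t=0$ both
terms of $\cA$ equal $Q_f(\psi)$, so $\cA$ takes values in $\mathsf E_1^m$. Also $\cA(0;0)=0$. From now on all
operators are evaluated at $(\tilde f,\tilde\psi)$, and $\zeta=Q_{\tilde f}(\tilde\psi)$. They differentiate only
in $x$, so \eqref{eq:identities} holds at each $t$. The derivative of $\cA$ is
\[
 D_w\cA\,(\dot\eta,\dot\chi)=\partial_t\dot\eta-\ell_\zeta(\dot\eta)-Q(\dot\chi).
\]

\emph{Step 3 (an approximate inverse).} Given $\epsilon\in\mathsf E_1^m$, define
\[
 y=\int_0^t\Theta(\epsilon)\,dt',\qquad \mathcal V\epsilon=\bigl(M(y),\ Z(y)-Y(\epsilon)\bigr).
\]
The components of $y$ lie in $\mathsf E_2$, so $\mathcal V\epsilon\in\mathsf E_2^m\times\mathsf E_1^\nu$. Let
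$M'[\xi]$ be the derivative of $M_{\tilde f}$ in the direction $\xi$. It is linear in $\xi$, and
$M'[\zeta]=\partial_\zeta M$. Since $\partial_t\tilde f=\zeta+\cA$,
\[
 \partial_t\bigl(M(y)\bigr)=(M\Theta)(\epsilon)+(\partial_\zeta M)(y)+M'[\cA](y).
\]
By \eqref{eq:identities},
\begin{align*}
 D_w\cA\,\mathcal V\epsilon
 &=(M\Theta+QY)(\epsilon)+(\partial_\zeta M-\ell_\zeta M-QZ)(y)+M'[\cA](y)\\
 &=\epsilon+M'[\cA](y).
\end{align*}
This is the required identity, with $\mathcal K\{\xi,\epsilon\}=M'[\xi](y)\in\mathsf E_1^m$. The maps $\cA$,
$\mathcal V$ and $\mathcal K$ are compositions of smooth nonlinear differential operators and integration in $t$.
They are therefore smooth and tame \citep[Part II, \S2.2]{Hamilton1982}.

\emph{Step 4 (conclusion).} For small $\psi$ the implicit function theorem gives a solution of $\cA=0$. Let
$f_t=\tilde f(\cdot,t)$ on $\Ball$ and $f_t=f$ elsewhere. This family is smooth and has initial velocity $Q_f(\psi)$.
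On $\Ball$,
\[
 \partial_t\cP[f_t]=L_{f_t}(\partial_tf_t)=(L_{f_t}Q_{f_t})(\tilde\psi)=0 .
\]
For general $\psi$, apply this to $c\psi$ with $c>0$ small and rescale $t$.
\end{proof}

\paragraph{\Cref{thm:order}.} If $N<m$, then $\ker L\ne0$, so $Q\ne0$ at every generic $z$. Shrink $\cU_z$ so that
some left coefficient of $Q$ vanishes nowhere on it. Let $\cR$ be the union of these sets over all generic $z$. It
is open and dense. If $j^\infty f(x_0)\in\cU_z$, then $j^\infty f(\Ball)\subset\cU_z$ for all small balls $\Ball$
about $x_0$. By \Cref{lem:integrate}, every $Q_f(\psi)$ with $\psi$ supported in $\Ball$ is an initial velocity.
Prescribing the jet of $\psi$ at a point shows that every ball inside $\Ball$ supports a nonzero $Q_f(\psi)$.
Disjoint balls give linearly independent velocities. $\qed$

\subsection{The lower bound}
Fix a class and a design. Take $n=d$, $m=d+k$ and $f=(v,g)$ as in \eqref{eq:f}. Let $\cO$ be the open set of
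$2$-jets at which $\det Dv$ and all determinants in \eqref{eq:density} are nonzero. Then $\cP=(p_1,\dots,p_N)$ is
smooth and positive on $\cO$.

Suppose that $f_t$ has initial velocity $\xi=(\dot v,\dot g)$. Differentiating $g_t=\Gamma_t\circ v_t$ gives
\begin{equation}\label{eq:Pi}
 (\partial_t\Gamma_t|_{t=0})\circ v=\dot g-Dg\,(Dv)^{-1}\dot v=:\Pi(\xi).
\end{equation}
Thus $\Pi\in K^{k\times m}$ measures the change in the game. The next lemma shows that the ambiguity cannot be
confined to the sensor.

\begin{lemma}[The game moves]\label{lem:moves}
If $k\ge1$ and $N<d+k$, then $\Pi Q\ne0$ at every generic jet.
\end{lemma}
\begin{proof}
\emph{Step 1 (reduction to ranks).} Let $J\in K^{m\times d}$ be the Jacobian matrix of $f$. It has rank $d$, and its
columns span $\ker\Pi$. For a local diffeomorphism $\phi$, formula \eqref{eq:density} gives
$p_e[f\circ\phi]=(p_e[f]\circ\phi)\,|\det D\phi|$. Differentiating along the flow of a vector field $\omega$ gives
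$(LJ)(\omega)=(\operatorname{div}(p_e\omega))_{e}$. Hence $\Delta=LJ$ has entries $\Delta_{ei}=D_i\circ p_e$. Now
\[
 \dim\ker L=d+k-\rank L,\qquad \dim(\ker L\cap\ker\Pi)=d-\rank\Delta .
\]
The columns of $Q$ span $\ker L$, so it suffices to prove
\begin{equation}\label{eq:rank}
 \rank L<k+\rank\Delta .
\end{equation}

\emph{Step 2 (density ratios).} Put $r_e=p_e/p_1$ for $e\ge2$. In both $L$ and $\Delta$, subtract $r_e$ times row $1$
from row $e$, and multiply the result on the left by $p_1^{-1}$. Row $e$ of $L$ becomes $\ell_{r_e}$. Row $e$ of
$\Delta$ becomes $\nabla r_e=(D_i(r_e))_i\in K^d$. Let $\rho$ be the rank of the rows $\nabla r_e$, which is the
same over $K$ and over $\FF$. If $\rho=d$, then $\rank\Delta=d$, and \eqref{eq:rank} follows from $\rank L\le N$.

Suppose that $\rho<d$. Choose a nonzero $\omega\in K^d$ annihilated by all the $\nabla r_e$, and put
$\mathcal W=\sum_i\omega_iD_i$. The first row of $\Delta$ sends the column $\omega$ to the nonzero first-order
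operator $\sum_iD_i\circ(p_1\omega_i)$, while the other rows send it to zero. Hence $\rank\Delta=\rho+1$.

\emph{Step 3 (dependent ratios have dependent linearizations).} Choose a set $\mathcal I$ of $\rho$ indices whose
rows $\nabla r_j$ are independent. For each $e\ge2$ there are $c_j\in K$ with
\begin{equation}\label{eq:dependent}
 D_i(r_e)=\sum_{j\in\mathcal I}c_j\,D_i(r_j),\qquad i=1,\dots,d .
\end{equation}
Total derivatives commute, so $\sum_jD_l(c_j)D_i(r_j)=\sum_jD_i(c_j)D_l(r_j)$. Multiply by $\omega_l$ and sum over
$l$. Since $\mathcal W(r_j)=0$, this gives $\sum_j\mathcal W(c_j)\nabla r_j=0$. Hence $\mathcal W(c_j)=0$, and
$c_j$ commutes with $\mathcal W$ in $\DD$. Linearizing \eqref{eq:dependent} gives
\[
 D_i\,\ell_{r_e}=\sum_jc_jD_i\,\ell_{r_j}+\sum_jD_i(r_j)\,\ell_{c_j}.
\]
Multiply on the left by $\omega_i$ and sum over $i$. The last term vanishes, and we obtain
$\mathcal W\,(\ell_{r_e}-\sum_jc_j\ell_{r_j})=0$ as a product in $\DD^{1\times m}$. The ring $\DD$ is a domain and
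$\mathcal W\ne0$, so $\ell_{r_e}=\sum_jc_j\ell_{r_j}$. Thus $\rank L\le\rho+1=\rank\Delta$. Since $k\ge1$, this
proves \eqref{eq:rank}.
\end{proof}

\paragraph{\Cref{thm:lower}.} If $k=0$, set $\Pi=I$. In this case $Q\ne0$ because $N<m$. With \Cref{lem:moves}, we
have $\Pi Q\ne0$ at every generic $z$ in all cases. Shrink $\cU_z$ so that some left coefficient of $\Pi Q$ vanishes
nowhere on it. Let $\mathfrak N$ be the set of $f\in\fC(\cE)$ such that $j^\infty f(x)\in\cU_z$ for some $x$ and
some generic $z$.

\emph{Step 1 (openness).} Membership in $\fC(\cE)$ means that finitely many maps are diffeomorphisms of $\R^d$: the
maps $F^T\circ v$, with positive orientation, and the maps $G_e(v,u)$. Where $\det Dv\ne0$, each is a smooth
function of the $1$-jet of $f$ and so depends continuously on $f$. Diffeomorphisms form an open set in the Whitney
topology \citep[Chapter 2, \S1]{Hirsch1976}. Hence $\fC(\cE)$ is open in $C^\infty(\R^d,\R^m)$. The set
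$\mathfrak N$ is open because evaluating a finite jet at a point is continuous.

\emph{Step 2 (density).} Fix $f\in\fC(\cE)$ and a neighbourhood of it in $\fC(\cE)$. For some $l$, this
neighbourhood contains all sufficiently $C^l$-small perturbations of $f$ supported in $\{|x|\le2\}$. Given
$\varepsilon>0$, choose a generic $z$ over a point $x_1$ with $|x_1|<1$ whose $l$-jet is within $\varepsilon$ of
$j^lf(x_1)$. The set $\cU_z$ depends only on the $l'$-jet for some $l'>l$. Write the difference between the
$l'$-jet of $z$ and $j^{l'}f(x_1)$ as a polynomial $P_1+P_2$ in $y=x-x_1$, where $P_1$ collects the terms of
degree at most $l$. Let $\kappa$ be a smooth function supported in the unit ball and equal to $1$ near $0$. For
$0<\delta<1$, the function
\[
 f+\kappa(y)P_1(y)+\kappa(y/\delta)P_2(y)
\]
has its jet at $x_1$ in $\cU_z$. The first added term is $O(\varepsilon)$ in $C^l$. For fixed $z$, the second is
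$O(\delta)$ in $C^l$. Choosing $\varepsilon$ and then $\delta$ small shows that $\mathfrak N$ is dense.

\emph{Step 3 (the families).} Let $f\in\mathfrak N$, with witness $z$, and put
$\mathcal X_0=\{x:j^\infty f(x)\in\cU_z\}$. For a closed ball $\Ball\subset\mathcal X_0$, choose $\psi$ supported in
$\Ball$ with $(\Pi Q)_f(\psi)\ne0$. Let $f_t$ be the family of \Cref{lem:integrate}. The differences $f_t-f$ have a
common compact support, so $f_t\to f$ in the Whitney topology. Hence $f_t\in\fC(\cE)$ for small $t$. The identity
$\cP[f_t]=\cP[f]$ is (a). Disjoint balls inside $\Ball$ give infinitely many independent velocities.

If $k=0$, some value of some component of $v_t$ has nonzero $t$-derivative at $0$. After reducing $t_0$, the $v_t$
are pairwise distinct. If $k\ge1$, the same holds for $\Gamma_t$ by \eqref{eq:Pi}. Moreover $\Gamma_t=\Gamma$
outside the compact set $v(\Ball)$, so in $\fP$ distinct $\Gamma_t$ have distinct gradients. In both classes the
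$F_t$ are therefore pairwise distinct. The formula
\[
 \mathbb P\bigl(V_i\le a_i\mid\doop(V_{-i}=a_{-i})\bigr)=\int_{-\infty}^{F_i(a)}q_i(s)\,ds
\]
then gives (c).

\emph{Step 4 (inequivalence).} Suppose that two members of the family are equivalent. Their latent frames agree
outside $\Ball$, so $a_{\pi(i)}=\beta_i(a_i)$ for all $a$ outside a compact set. If $\pi(i)\ne i$, fixing $a_i$ and
letting $a_{\pi(i)}\to\infty$ gives a contradiction. Hence $\pi$ is the identity. Taking another coordinate large,
which is possible because $d\ge2$, shows that each $\beta_i$ is the identity. The same argument applies to the
$\alpha_i$. The two members thus have the same $(h,F)$, and Step 3 shows that they have the same $t$. This
proves (b). $\qed$

\paragraph{\Cref{cor:robust}.} (i) Each level set $\{v_T=c\}$ is closed and nowhere dense. Remove these finitely
many sets from $\mathcal X_0$. Under $\doop(V_T=c)$, the reading is the unique $x$ with $v_T(x)=c$ and
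$u_{T^c}(x)=U_{T^c}$. This point lies outside $\Ball$, where the frames agree, so it is also the unique solution in
every deformed model. Equal laws remain equal after a fixed noise kernel.

(ii) The space $C^\infty(\R^d,\R^m)$ is a Baire space in the Whitney topology \citep[Chapter II, \S3]{GG1973}, and so
is its open subset $\fC$. Intersect the open dense sets of \Cref{thm:lower} over the countably many designs of size
less than $d+k$. Take a model in the intersection, and let $\cE$ be the design that an adaptive rule selects on it.
A collision for $\cE$ returns the same law at every step, so the rule selects the same environments on it. $\qed$

\subsection{The upper bounds}
Hats denote an alternative model with the same laws. Continuous densities of equal laws agree everywhere.

\begin{lemma}[The last coordinate]\label{lem:last}
Let $b,\hat b$ be diffeomorphisms of $\R^d$. Suppose that $b(X)$ and $\hat b(X)$ each have independent coordinates,
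with smooth positive densities and distribution functions $R_j$ and $\hat R_j$. Suppose that
$\hat b_j=\alpha_j(b_j)$ for all $j\ne i$, where the $\alpha_j$ are diffeomorphisms of $\R$. Then either
$\hat R_i(\hat b_i)=R_i(b_i)$ everywhere or $\hat R_i(\hat b_i)=1-R_i(b_i)$ everywhere. The first case holds if the
$\alpha_j$ are increasing and $\hat b\circ b^{-1}$ preserves orientation.
\end{lemma}
\begin{proof}
Let $\sigma$ be the $i$th component of $\hat b\circ b^{-1}$. The Jacobian determinant of this diffeomorphism is
$\partial_i\sigma\prod_{j\ne i}\alpha_j'$. Hence $\partial_i\sigma$ has a constant sign, which is positive under the
last hypothesis. By surjectivity, each $\sigma(\cdot,y_{-i})$ maps $\R$ onto $\R$. Divide the change-of-variables
formula for the joint densities by the formulas for the marginals $j\ne i$. This gives
$\hat R_i'(\sigma(y))\,|\partial_i\sigma(y)|=R_i'(y_i)$. Integrate in $y_i$ from $-\infty$.
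\end{proof}

\paragraph{\Cref{thm:upper}.} \emph{(b)} The Jacobian in \eqref{eq:density} is the same in the passive environment
and under a tilt. For $j<d$ we therefore have
\[
 \lambda_j(u_j)=p_j/p_0=\hat\lambda_j(\hat u_j).
\]
Strict monotonicity gives $\hat u_j=\alpha_j(u_j)$ for a function $\alpha_j$. Since $\hat u\circ u^{-1}$ is a
diffeomorphism, $\alpha_j$ is smooth and onto with nonzero derivative. \Cref{lem:last}, applied in the passive
environment, gives $\hat u_d=\alpha_d(u_d)$ for a diffeomorphism $\alpha_d$.

Under the clamp of $i$, both $(v_i,u_{-i})(X)$ and $(\hat v_i,\hat u_{-i})(X)$ have independent coordinates. Both
maps are diffeomorphisms by regularity. \Cref{lem:last} gives $\hat v_i=\beta_i(v_i)$ for a diffeomorphism
$\beta_i$. The two models are thus equivalent.

\emph{(a)} Now $\hat\lambda_j=\lambda_j$, so $\hat u_j=u_j$ for $j<d$. The distribution functions agree and all the
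charts preserve orientation. Each use of \Cref{lem:last} therefore gives the identity, so $\hat u=u$ and
$\hat v_S=v_S$. The map $F^S$ involves only the known mechanisms and is common to both models. We have just shown
that $F^S\circ\hat v=F^S\circ v$. Hence $\hat v=v$, and then $\hat F=\hat u\circ\hat v^{-1}=F$.

\emph{(c)} Relabel the alternative so that the targets of the tilts agree. As in (b), $\hat u_j=\alpha_j(u_j)$ for all
$j$. Suppose that the clamp of $i$ has a different target in the alternative. Then $\hat u_i(X)$ has its passive law
in that environment, and so does $u_i(X)=F_i(V)$. This contradicts the hypothesis. The targets of the clamps
therefore agree, and (b) applies. $\qed$

\paragraph{\Cref{thm:potential}.} As in the proof of \Cref{thm:upper}(a), the design $\cE_\emptyset$ gives
$\hat u=u$. Regularity makes all principal minors of the Hessians of $\Phi$ and $\hat\Phi$ positive, so both
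functions are convex. Let $\gamma$ be the law of the clamp of all players. In that environment the law of $u(X)$ is
the image of $\gamma$ under $\nabla\Phi$, and also under $\nabla\hat\Phi$. Two gradients of convex functions that
send an absolutely continuous probability measure to the same measure agree almost everywhere for the first measure
\citep{McCann1995}. Since $\gamma$ has a positive density, continuity gives $\hat F=F$. Finally,
$\hat v=F^{-1}\circ u=v$. $\qed$

\paragraph{\Cref{thm:main}.} The upper bounds are \Cref{thm:upper}(a) and \Cref{thm:potential}. If a design with
$N<d+k$ is well posed throughout $\fC$, then $\fC(\cE)=\fC$ is nonempty. \Cref{thm:lower} gives inequivalent models
with the same laws. $\qed$

\paragraph{\Cref{prop:sym}.} Put $C=I-B$ and $\Lambda=\Omega^{-1/2}$, so that
$\Sigma^{-1}=(C\Lambda)(C\Lambda)^\top$. A second pair with the same $\Sigma$ satisfies
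$\hat C\hat\Lambda=C\Lambda O$ for an orthogonal $O$. Let $H=\Lambda O-\hat\Lambda$. The matrices $C$ and $\hat C$
are symmetric with unit diagonal, so
\begin{align*}
 0\le\tr(H^\top CH)
 &=\tr(\Lambda C\Lambda)-2\tr(\hat\Lambda C\Lambda O)+\tr(\hat\Lambda C\hat\Lambda)\\
 &=\tr\Lambda^2-2\tr(\hat\Lambda\hat C\hat\Lambda)+\tr\hat\Lambda^2
 =\tr\Lambda^2-\tr\hat\Lambda^2 .
\end{align*}
Exchanging the two pairs gives the reverse inequality. Hence $\tr(H^\top CH)=0$, and $C\succ0$ forces $H=0$. Then
$\hat\Lambda^2=\Lambda OO^\top\Lambda=\Lambda^2$. It follows that $\hat\Lambda=\Lambda$, $O=I$ and $\hat C=C$. $\qed$

\end{document}
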